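# Three Swaps Suffice: The Exact Locality Gap of Multi-Swap Local Search for $k$-means

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-swap local search for $k$-means exchanges up to $t$ centers for data points in each step, and the exponent of its running time grows with $t$. The known guarantees improve with every increase of $t$ and reach their best value only in the limit. We ask whether larger swaps really keep helping, and show that the benefit stops at $t=3$. The worst ratio between a local optimum and the optimal cost is exactly $6+2\sqrt5\approx10.472$ for every $t\ge3$, and it is strictly larger for $t\le2$. Consequently, the sampling algorithm of Huang et al. (NeurIPS 2023), with three samples per round and a small acceptance threshold, is a $(6+2\sqrt5+\epsilon)$-approximation. The best previous analysis needs swap size $\Omega(1/\epsilon)$ for this ratio. If centroids may be swapped in, three swaps give ratio $9$. In general metrics, the locality gap of $k$-means is exactly $25$ for every $t\ge2$. The gap also becomes constant at a finite swap size for every distance exponent $z>1$, in contrast with $k$-median.

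## 1 Introduction

Given a set $P\subset\mathbb R^d$ of $n$ points, the $k$-means problem asks for $k$ centers minimizing the sum of squared distances from the points to their nearest centers. The best polynomial-time ratio that we know of is $3+\ln2+\epsilon$, obtained by dual fitting [1]. Local search has weaker guarantees, but it is much simpler and is widely used.

Kanungo et al. [9] proved that a solution that cannot be improved by exchanging $t$ centers is a $(3+2/t)^2$-approximation, provided that the optimal centroids may be swapped in. They also showed that no fixed swap size brings their search below $9$. In general metrics, Gupta and Tangwongsan [7] proved the bound $(5+4/t)^2$. Both results follow the $3+2/t$ bound of Arya et al. [3] for $k$-median, which is tight for every $t$.

Fast versions of local search swap in data points drawn from the $k$-means++ distribution [2]. Lattanzi and Sohler [10] introduced this approach for single swaps. Huang et al. [8] extended it to $t$ swaps, and their MLS algorithm has ratio $50(1+1/t)+\epsilon$. Beretta et al. [4] analyzed essentially the same process and obtained $\eta^2+\epsilon$ in time $\tilde O(ndk^{2t})$, where $\eta$ is the positive root of $\eta^2-(2+2/t)\eta-(4+2/t)$. This ratio tends to $6+2\sqrt5$, but it drops below $10.48$ only when $t$ exceeds $1500$.

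These bounds suggest an unending trade-off between quality and the exponent of $k$. To our knowledge, it has not been asked whether the trade-off is real. *Is there a swap size beyond which the worst local optimum no longer improves?*

### 1.1 Our Contributions

We show that there is such a swap size, and that for MLS it is three.

The analyses in [4, 7, 8, 9] let each optimal center be captured by its nearest current center. They lose a factor $1+1/t$ on reassignment costs, because a center that captures more than $t$ optimal centers is never closed. However, the reassignment cost of that center is then never paid. To set this saving against the loss, we choose a random capture map by a minimax argument. This reduces the analysis to one inequality about a single cluster.

- With data points as candidates, the locality gap is exactly $6+2\sqrt5$ for all $t\ge3$, and two swaps are strictly weaker (Theorem 2).
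- MLS with $t=3$ attains $6+2\sqrt5+\epsilon$ in time $\tilde O(ndk^4+k^6)\cdot\mathrm{poly}(1/\epsilon)$. With the acceptance threshold of [8] unchanged, its ratio is below $10.72$, compared with $66.7$ in [8] (Theorem 3).
- In general metrics, we find the exact limiting gap for every exponent $z>1$. We determine the least swap size attaining it up to an additive one, and exactly for $z=2$ (Theorem 4).

Table 1 compares the bounds. Our results concern local search and do not improve the approximability of $k$-means.

| Setting | Swap size | Previous upper bound | This paper |
|---|---|---|---|
| Euclidean, data points | $t=2$ | $17.58$ [4] | between $10.5$ and $10.84$ |
| Euclidean, data points | $t\ge3$ | $15.00$ at $t=3$; $6+2\sqrt5+\Theta(1/t)$ [4] | exactly $6+2\sqrt5$ |
| Euclidean, centroids | $t=2$ | $16$ [9] | at most $9.17$ |
| Euclidean, centroids | $t\ge3$ | $(3+2/t)^2$ [9] | at most $9$ |
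| General metric | $t\ge2$ | $(5+4/t)^2$ [7] | exactly $25$ |

Table 1: Locality gaps for $k$-means.

## 2 Preliminaries

We mostly follow the notation of [8]. Points and centers are labelled, so several may share a location. Let $d(p,q)=\|p-q\|^2$ and $\Delta(A,B)=\sum_{p\in A}\min_{q\in B}d(p,q)$. Fix an optimal clustering $P_1^*,\dots,P_k^*$ with centroids $c_1^*,\dots,c_k^*\in\mathbb R^d$ and cost $Opt$. For a current set $C$ of $k$ centers, let $s_p$ be a center nearest to $p$, and write

$$\Delta=\Delta(P,C),\qquad A_h=\Delta(P_h^*,C),\qquad O_h=\Delta(P_h^*,\{c_h^*\}).$$

We call $C$ *$t$-stable* for a candidate set $F$ if no exchange of $j\le t$ centers for $j$ points of $F$ lowers the cost. The *locality gap* $\rho_t$ is the supremum of $\Delta/Opt$ over all instances and all $C\subseteq P$ that are $t$-stable for $F=P$.

**Lemma 1** [2] *For every $c\in\mathbb R^d$, $\Delta(P_h^*,\{c\})=O_h+|P_h^*|\,d(c,c_h^*)$.*

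**Theorem 1** [2] *The $k$-means++ algorithm runs in time $O(ndk)$ and has expected cost at most $8(\ln k+2)Opt$.*

Algorithm 1 is the MLS algorithm with its threshold made a parameter. The version in [8] has $\delta=1/100$.

---

**Algorithm 1** MLS$(P,k,t,T,\delta)$

1. Let $C$ be the output of $k$-means++.
2. Repeat $T$ times:
   - Draw $t$ points independently, each equal to $p$ with probability $d(p,s_p)/\Delta(P,C)$.
   - If exchanging some of them for equally many centers gives cost below $(1-\delta/k)\Delta(P,C)$, perform any such exchange.
3. Return $C$.

---

## 3 Local Search with Swap Size Three

The following two theorems are our main results.

**Theorem 2** *We have $\rho_1>\rho_2>\rho_3=\rho_4=\dots=6+2\sqrt5$, and $21/2\le\rho_2\le65/6$.*

*More generally, let $1\le\beta\le2$, and suppose that for each $h$ some $q\in F$ has $\Delta(P_h^*,\{q\})\le\beta O_h$. Then every $3$-stable solution costs at most $(1+\sqrt{3+\beta})^2Opt$, and every $2$-stable solution costs at most $\frac53(\beta+\frac92)Opt$.*

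For $t\in\{2,3\}$, let $\bar\rho_2=65/6$ and $\bar\rho_3=6+2\sqrt5$.

**Theorem 3** *Let $t\in\{2,3\}$ and $0<\delta\le1/100$. After $T=O(\delta^{-3t-1}k^t\log(\delta^{-1}\log 2k))$ rounds, Algorithm 1 has expected cost at most $(\bar\rho_t+24\delta)Opt$. Each round takes time $O(ndk+k^t)$.*

### 3.1 Analysis

This subsection presents the steps of the argument, and Appendix A contains their proofs. Fix $C$ and numbers $g_h\in[0,A_h]$. We think of $g_h$ as the saving from opening a good center for $P_h^*$.

**Definition 1** *Tests and packings.* A *test* is a triple $(S,V,v)$ with $S\subseteq\{h:g_h>0\}$, $V\subseteq C$, $1\le|S|=|V|\le t$ and $v\le\sum_{h\in S}g_h$ that has the following property. Whenever points $q_h$ ($h\in S$) satisfy $\Delta(P_h^*,\{q_h\})\le A_h-g_h$, exchanging $V$ for them gives cost at most $\Delta-v$.

A *packing* is a finite family of tests with weights $\omega\ge0$ such that, for each $h$, the tests with $h\in S$ have total weight at most $1$. Its *value* is $\sum\omega v$.

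A *capture map* is an arbitrary function $\pi:[k]\to C$. For $c\in C$, define

$$N_\pi(c)=|\pi^{-1}(c)|,\qquad G_\pi(c)=\sum_{h\in\pi^{-1}(c)}A_h,\qquad R_\pi(c)=\sum_h\sum_{p\in P_h^*:\,s_p=c}\big(d(p,\pi(h))-d(p,c)\big).$$

Every term of the reassignment cost $R_\pi(c)$ is nonnegative. The *loss* at $c$ is

$$\ell_\pi(c)=\begin{cases}R_\pi(c)&\text{if }N_\pi(c)<t,\\ \min\{R_\pi(c),\,G_\pi(c)/t\}&\text{if }N_\pi(c)=t,\\ G_\pi(c)/(t+1)&\text{if }N_\pi(c)>t.\end{cases}$$

The first lemma uses the grouping of centers from [3, 9], with different weights.

**Lemma 2** *For every capture map $\pi$, some packing has value at least $\sum_hg_h-\sum_c\ell_\pi(c)$.*

We now randomize $\pi$. Cohen-Addad et al. [5] used a random choice between the two nearest centers in their non-oblivious search for $k$-median. Here we optimize over all fractional maps, and apply degree-preserving rounding as in [6]. The dual of this optimization puts a weight on each current center.

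**Definition 2** *Burden.* Given weights $u:C\to[\frac1{t+1},1]$, the burden of $P_h^*$ at $c\in C$ is

$$B_h(c)=\sum_{p\in P_h^*}u(s_p)\big(d(p,c)-d(p,s_p)\big)+\frac{1-u(c)}{t}A_h .$$

**Lemma 3** *There are weights $u:C\to[\frac1{t+1},1]$ and a packing of value at least $\sum_h\big(g_h-\min_{c\in C}B_h(c)\big)$.*

Lemmas 2 and 3 use no geometry. For $u\equiv1$, the reassignment bound of [9] gives $\min_cB_h(c)\le A_h/\gamma+(\gamma+2)O_h$ for every $\gamma>0$. The key fact is that, for the relevant values of $\gamma$, this inequality holds for all weights.

**Lemma 4** *Suppose that $t=3$ and $3\le\gamma\le13/4$, or that $t=2$ and $\gamma=5/2$. For all weights $u:C\to[\frac1{t+1},1]$ and all $h$,*

$$\min_{c\in C}B_h(c)\le A_h/\gamma+(\gamma+2)O_h .$$

For these $t$ and $\gamma$, Lemmas 3 and 4 give a packing of value at least

$$\sum_hg_h-\Delta/\gamma-(\gamma+2)Opt. \tag{1}$$

The upper bounds in Theorem 2 follow from (1). For Theorem 3, we combine (1) with the idea of sampling from the core of a cluster [4, 10].

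**Lemma 5** *Let $t$ and $\delta$ be as in Theorem 3. If $\Delta>(\bar\rho_t+23\delta)Opt$, then a round of Algorithm 1 performs an exchange with probability $\Omega(\delta^{3t}k^{1-t})$.*

**Running Time Analysis.** Fix one of the at most $2^t$ sets $U$ of sampled points, and let $j=|U|$. For each $p$, list its $j+1$ nearest points of $C\cup U$, at squared distances $d_1\le\dots\le d_{j+1}$. After a set $V$ of $j$ centers is removed, $p$ pays $d_1$, plus $d_{i+1}-d_i$ for each $i\le j$ such that its first $i$ points lie in $V$. We accumulate these increments in a table indexed by sets of at most $j$ centers. Each $V$ is then evaluated with $2^j$ lookups, so a round takes time $O(ndk+k^t)$.

### 3.2 Extending the Analysis to General Metrics

Now let $P$ and $F$ be finite subsets of a metric space, and let $d(p,q)=\mathrm{dist}(p,q)^z$ for a real $z>1$. Both $C$ and the optimal centers are taken from $F$. Let $\rho_{t,z}$ be the resulting locality gap. Let $\eta_z>1$ be the unique positive solution of $(1+2/\eta)^z+\eta^{-z}=2$, and put $\theta=(1+2/\eta_z)^{z-1}\in(1,2)$.

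**Theorem 4** *If $t\ge\frac1{\theta-1}$, then $\rho_{t,z}=\eta_z^z$. If $t<\frac1{\theta-1}-1$, then $\rho_{t,z}>\eta_z^z$. For $k$-means, $\rho_{t,2}=25$ for all $t\ge2$, whereas $\rho_{1,2}\ge26$.*

As $z\downarrow1$, the threshold $1/(\theta-1)$ tends to infinity. This agrees with the tight bound $3+2/t$ for $k$-median. For the upper bounds, only Lemma 4 has to be replaced.

**Lemma 6** *Let $\kappa=(\eta_z+2)^{z-1}$. Suppose that $t\ge\frac1{\theta-1}$, or that $t=z=2$. For all weights $u:C\to[\frac1{t+1},1]$ and all $h$, we have $\min_cB_h(c)\le(\theta-1)A_h+2\kappa O_h$.*

## 4 Lower Bound Instances

Our instances have two parts. The first is a thinned version of the lattice example of Kanungo et al. [9], on which the stable solution uses more centers than necessary. The second consists of stars on which it uses too few, in the spirit of the $k$-median example of Arya et al. [3]. Stability must hold against every data point, and the current centers must themselves be data points. Appendix B gives the constructions.

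**Lemma 7** *For every $t\ge1$ and $3\le\eta<1+\sqrt5$,*

$$\rho_t\ge\eta^2+\Big(1+\frac1t\Big)(4+2\eta-\eta^2).$$

Letting $\eta\uparrow1+\sqrt5$ gives $\rho_t\ge6+2\sqrt5$ for every $t$. Taking $\eta=3$ gives $\rho_t\ge10+1/t$, which is the larger of the two bounds exactly when $t\le2$.

**Lemma 8** *For every $t\ge1$, $z>1$ and $1<x<\eta_z$,*

$$\rho_{t,z}\ge f(x):=x^z+\Big(1+\frac1t\Big)\big((x+2)^z+1-2x^z\big).$$

## 5 Conclusion

The worst local optimum of the MLS neighborhood improves from one swap to two and from two to three, and never again. Two questions remain open. The first is the exact value of $\rho_2$. The second arises because our lower bounds concern worst-case local optima: can starting from $k$-means++ make the expected ratio of MLS smaller than $6+2\sqrt5$?

## References

[1] A. Anand, M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, A. Sharma, E. van Wijland. Spectral dual fitting for $k$-means. arXiv:2607.14654, 2026.

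[2] D. Arthur, S. Vassilvitskii. $k$-means++: The advantages of careful seeding. SODA, 2007.

[3] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit. Local search heuristics for $k$-median and facility location problems. SIAM J. Comput. 33(3), 2004.

[4] L. Beretta, V. Cohen-Addad, S. Lattanzi, N. Parotsidis. Multi-swap $k$-means++. NeurIPS, 2023.

[5] V. Cohen-Addad, A. Gupta, L. Hu, H. Oh, D. Saulpic. An improved local search algorithm for $k$-median. SODA, 2022.

[6] R. Gandhi, S. Khuller, S. Parthasarathy, A. Srinivasan. Dependent rounding and its applications to approximation algorithms. J. ACM 53(3), 2006.

[7] A. Gupta, K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.

[8] J. Huang, Q. Feng, Z. Huang, J. Xu, J. Wang. Linear time algorithms for $k$-means with multi-swap local search. NeurIPS, 2023.

[9] T. Kanungo, D. Mount, N. Netanyahu, C. Piatko, R. Silverman, A. Wu. A local search approximation algorithm for $k$-means clustering. Comput. Geom. 28, 2004.

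[10] S. Lattanzi, C. Sohler. A better $k$-means++ algorithm via local search. ICML, 2019.

## A Missing Proofs in Section 3

**Proof of Lemma 2.** For a pair $(S,V)$, put $v(S,V)=\sum_{h\in S}g_h-R_\pi(V)$, where $R_\pi(V)=\sum_{c\in V}R_\pi(c)$. Suppose that $1\le|S|=|V|\le t$, that $g_h>0$ on $S$, and that $\pi^{-1}(V)\subseteq S$. Then $(S,V,v(S,V))$ is a test. Indeed, for $h\in S$ we assign $P_h^*$ to $q_h$. For $h\notin S$, we assign each $p\in P_h^*$ with $s_p\in V$ to $\pi(h)$, which stays open.

Call $c$ *lonely* if $N_\pi(c)=0$. Since $\sum_cN_\pi(c)=|C|$, the lonely centers can be partitioned into sets $\Lambda_c$ of size $N_\pi(c)-1$, one for each non-lonely $c$. For such a $c$, let $S_c=\pi^{-1}(c)$ and $N=N_\pi(c)$. There are two options.

1. If $N\le t$, we may take $(S_c,\Lambda_c\cup\{c\})$ with weight $1$. Its value is $\sum_{S_c}g_h-R_\pi(\Lambda_c)-R_\pi(c)$.
2. If $N\ge t$, we may take all pairs $(\{h\},\{c'\})$ with $h\in S_c$ and $c'\in\Lambda_c$, each with weight $1/N$. Their total value is $(1-\frac1N)\sum_{S_c}g_h-R_\pi(\Lambda_c)\ge\sum_{S_c}g_h-R_\pi(\Lambda_c)-G_\pi(c)/N$.

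We take the better option when $N=t$. The total value is at least $\sum_hg_h-\sum_c\ell_\pi(c)$, and each $h$ receives weight at most $1$.

Finally, delete from each pair the indices with $g_h=0$ and equally many centers, starting with the non-lonely center if there is one. Discard empty pairs. This preserves $\pi^{-1}(V)\subseteq S$ and does not decrease the value. $\square$

**Proof of Lemma 3.** Let $\mathcal X$ be the set of nonnegative matrices $(x_{hc})$ with $\sum_cx_{hc}=1$ for all $h$. Its integer points are the capture maps. Both $R_\pi(c)$ and $G_\pi(c)$ are linear in the matrix of $\pi$, and we denote their linear extensions by $R_x(c)$ and $G_x(c)$. Define

$$\Gamma(x,u)=\sum_{h,c}x_{hc}B_h(c)=\sum_c\Big(u(c)R_x(c)+\frac{1-u(c)}tG_x(c)\Big).$$

This function is affine in each argument. By the minimax theorem, there are $x\in\mathcal X$ and $u\in[\frac1{t+1},1]^C$ with $\max_{u'}\Gamma(x,u')=\min_{x'}\Gamma(x',u)$. Evaluating both sides gives

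$$\sum_c\max\Big\{R_x(c),\frac{R_x(c)+G_x(c)}{t+1}\Big\}=\sum_h\min_cB_h(c). \tag{2}$$

Let $L_c=\sum_hx_{hc}$. The polytope of all $y\in\mathcal X$ with $\lfloor L_c\rfloor\le\sum_hy_{hc}\le\lceil L_c\rceil$ for every $c$ contains $x$. It is integral, because the incidence matrix of a bipartite graph is totally unimodular. Hence there is a random capture map $\pi$ with mean $x$ that always satisfies $\lfloor L_c\rfloor\le N_\pi(c)\le\lceil L_c\rceil$.

- If $L_c\le t$, then always $N_\pi(c)\le t$, so $\ell_\pi(c)\le R_\pi(c)$.
- If $L_c>t$, then always $N_\pi(c)\ge t$, so $\ell_\pi(c)\le(R_\pi(c)+G_\pi(c))/(t+1)$. Here we use $\min\{R,G/t\}\le\frac1{t+1}R+\frac t{t+1}\cdot\frac Gt$.

Thus the expectation of $\sum_c\ell_\pi(c)$ is at most the left side of (2). Apply Lemma 2 to an outcome $\pi$ that is at least as good as the expectation. $\square$

**Conventions for Lemmas 4 and 6.** An empty cluster has burden zero, so assume $P_h^*\neq\emptyset$. Let $\mathbb E$ denote the average over $p\in P_h^*$. Let $A$, $O$ and $B(c)$ be $A_h$, $O_h$ and $B_h(c)$ divided by $|P_h^*|$. Write $u$ for $u(s_p)$, and let $m=\mathbb Eu$. Then $(u,m)\in[\frac1{t+1},1]^2$.

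We draw $p'\in P_h^*$ with probability proportional to a positive, increasing affine function $\psi$ of $u$, and set $c=s_{p'}$. Primes denote values at $p'$. Let $\bar B$ be the mean of $B(c)$, so that $\min_cB(c)\le\bar B$. Since $\mathbb Eu^2\ge m^2$, the mean of $u(c)$ is $\mathbb E[\psi u]/\mathbb E\psi\ge m$. Hence the last term of the burden contributes at most $(1-m)A/t$ to $\bar B$.

**Proof of Lemma 4.** Let $b=\mathbb E[up]/m$, $y=p-b$ and $v=s_p-p$. Then $\mathbb E[uy]=0$ and $A=\mathbb E\|v\|^2$. For every $c$,

$$\mathbb E\big[u\|p-c\|^2\big]=\mathbb E\big[u\|y\|^2\big]+m\|c-b\|^2 .$$

Take $\psi=(2u+m)/3$, so that $\mathbb E\psi=m$. Since $s_{p'}-b=y'+v'$, we obtain

$$\bar B\le\mathbb E\Big[u\|y\|^2+\psi\|y+v\|^2-u\|v\|^2+\tfrac{1-m}t\|v\|^2\Big].$$

Define

$$e=\frac1\gamma-\frac{1-m}t+\frac{u-m}3,\qquad Q(u,m)=\frac{\psi^2}e+\psi+u .$$

The affine function $e$ is positive on the square $[\frac1{t+1},1]^2$, as the corner values below show. Using $2\psi\langle y,v\rangle-e\|v\|^2\le\psi^2\|y\|^2/e$, we get

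$$\bar B-A/\gamma\le\mathbb E\big[(\psi+u)\|y\|^2+2\psi\langle y,v\rangle-e\|v\|^2\big]\le\mathbb E\big[Q(u,m)\|y\|^2\big]. \tag{3}$$

Next, $O=\mathbb E\|y\|^2-\|\mathbb Ey\|^2$ and $\mathbb Ey=\mathbb E[(1-u)y]$. By Cauchy–Schwarz, $\|\mathbb Ey\|^2\le(1-m)\,\mathbb E[(1-u)\|y\|^2]$. Therefore

$$O\ge\mathbb E\big[W(u,m)\|y\|^2\big],\qquad\text{where }W(u,m)=1-(1-u)(1-m). \tag{4}$$

By (3) and (4), it suffices to show that $Q\le(\gamma+2)W$ on the square. The function $Q$ is convex, since $\psi$ and $e>0$ are affine. The function $W$ is affine in each variable separately. So $Q-(\gamma+2)W$ is convex in each variable, and its maximum is attained at a corner. The corner values are as follows.

| $t$ | $(u,m)$ | $\psi$ | $e$ | $Q$ | $(\gamma+2)W$ |
|---|---|---|---|---|---|
| 3 | $(1,1)$ | $1$ | $1/\gamma$ | $\gamma+2$ | $\gamma+2$ |
| 3 | $(1,\frac14)$ | $\frac34$ | $1/\gamma$ | $\frac9{16}\gamma+\frac74$ | $\gamma+2$ |
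| 3 | $(\frac14,1)$ | $\frac12$ | $\frac1\gamma-\frac14$ | $\frac\gamma{4-\gamma}+\frac34$ | $\gamma+2$ |
| 3 | $(\frac14,\frac14)$ | $\frac14$ | $\frac1\gamma-\frac14$ | $\frac\gamma{4(4-\gamma)}+\frac12$ | $\frac7{16}(\gamma+2)$ |
| 2 | $(1,1)$ | $1$ | $\frac25$ | $\frac92$ | $\frac92$ |
| 2 | $(1,\frac13)$ | $\frac79$ | $\frac{13}{45}$ | $\frac{151}{39}$ | $\frac92$ |
| 2 | $(\frac13,1)$ | $\frac59$ | $\frac8{45}$ | $\frac{21}8$ | $\frac92$ |
| 2 | $(\frac13,\frac13)$ | $\frac13$ | $\frac1{15}$ | $\frac73$ | $\frac52$ |

In the third row, $3\le\gamma\le13/4$ gives $Q-\gamma=\frac{\gamma(\gamma-3)}{4-\gamma}+\frac34\le\frac{13}{12}+\frac34<2$. In the fourth row, $Q\le\frac{19}{12}<\frac{35}{16}\le\frac7{16}(\gamma+2)$. The other rows are immediate. $\square$

**Proof of Theorem 2.** Let $g_h=\max\{0,A_h-\beta O_h\}$. Every test can be carried out with points of $F$, so in a $t$-stable solution all tests have $v\le0$. Since $\sum_hg_h\ge\Delta-\beta\,Opt$, the bound (1) gives

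$$(1-1/\gamma)\Delta\le(\beta+2+\gamma)Opt .$$

For $t=2$, take $\gamma=5/2$. For $t=3$, take $\gamma=1+\sqrt{3+\beta}\in[3,13/4]$. Then $\beta+2+\gamma=\gamma^2-\gamma$, so $\Delta\le\gamma^2Opt$. This proves the general statement.

When $F=P$, the point of $P_h^*$ nearest to $c_h^*$ achieves $\beta=2$ by Lemma 1. Hence $\rho_2\le65/6$, and $\rho_t\le\rho_3\le6+2\sqrt5$ for $t\ge3$. Lemma 7 gives $\rho_t\ge6+2\sqrt5$ for all $t$, as well as $\rho_2\ge21/2>6+2\sqrt5$ and $\rho_1\ge11>65/6$. $\square$

**Proof of Lemma 5.** Let $\sigma=\delta/20$. Set $g_h=A_h-(2+\sigma)O_h$ if this number is at least $\sigma(A_h+\Delta/k)$, and set $g_h=0$ otherwise. Since $Opt\le\Delta$, we have $\sum_hg_h\ge\Delta-2Opt-3\sigma\Delta$.

Take $\gamma=5/2$ for $t=2$ and $\gamma=1+\sqrt5$ for $t=3$. In both cases $4+\gamma=(1-1/\gamma)\bar\rho_t$ and $1-1/\gamma\ge3/5$. Also $(1-2\delta)(\bar\rho_t+23\delta)\ge\bar\rho_t$, so $\Delta-\bar\rho_tOpt\ge2\delta\Delta$. By (1), some packing has value at least

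$$(1-1/\gamma)(\Delta-\bar\rho_tOpt)-3\sigma\Delta\ge\tfrac65\delta\Delta-3\sigma\Delta=(\delta+\sigma)\Delta .$$

Call a test of this packing *good* if $v>\delta\Delta/k$. The total weight is at most $k$, so good tests contribute at least $\sigma\Delta$. In each good test, choose an index with the largest $g_h$ as its *leader*, and let $H$ be the set of leaders. A test led by $h$ has $v\le tg_h$, and these tests have total weight at most $1$. Hence $\sum_{h\in H}g_h\ge\sigma\Delta/t$.

For $g_h>0$, define the core

$$\chi_h=\{p\in P_h^*:|P_h^*|\,d(p,c_h^*)\le(1+\sigma)O_h\}.$$

By Markov's inequality, $|\chi_h|\ge\sigma|P_h^*|/2$. By Lemma 1, each $q\in\chi_h$ has $\Delta(P_h^*,\{q\})\le A_h-g_h$, and each $c\in C$ has $|P_h^*|\,d(c,c_h^*)\ge A_h-O_h$. For $p\in\chi_h$, the triangle inequality therefore gives

$$\sqrt{|P_h^*|\,d(p,s_p)}\ge\sqrt{A_h-O_h}-\sqrt{(1+\sigma)O_h}\ge\frac{g_h}{2\sqrt{A_h}} .$$

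So one sample lies in $\chi_h$ with probability at least

$$\frac{\sigma g_h^2}{8A_h\Delta}\ge\frac{\sigma^2g_h}{8\Delta}\ge\frac{\sigma^3}{8k}.$$

For each $h\in H$, fix a good test led by $h$, and order its set $S$ with $h$ first. Consider the event that the $i$-th sample lies in the core of the $i$-th index of $S$ for every $i\le|S|$. On this event an exchange passes the threshold. The events for different leaders are disjoint, so their union has probability at least

$$\sum_{h\in H}\frac{\sigma^2g_h}{8\Delta}\Big(\frac{\sigma^3}{8k}\Big)^{t-1}\ge\frac{\sigma^3}{8t}\Big(\frac{\sigma^3}{8k}\Big)^{t-1}.\qquad\square$$

**Proof of Theorem 3.** Let $\Phi=\max\{0,\Delta-(\bar\rho_t+23\delta)Opt\}$. This quantity never increases, and each exchange multiplies it by at most $1-\delta/k$. By Lemma 5, each round multiplies its expectation by at most $1-\Omega(\delta^{3t+1}k^{-t})$. By Theorem 1, its initial expectation is at most $8(\ln k+2)Opt$. After $T$ rounds it is at most $\delta\,Opt$. The time per round was bounded in Section 3.1. $\square$

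**Proof of Lemma 6.** Let $a=\mathrm{dist}(p,s_p)$ and $o=\mathrm{dist}(p,c_h^*)$. Then $\mathrm{dist}(p,s_{p'})\le o+o'+a'$.

First suppose that $1/t\le\theta-1$. Jensen's inequality with weights proportional to $1,1,\eta_z$ gives

$$(o+o'+a')^z\le\kappa o^z+\kappa o'^z+\theta a'^z .$$

Take $\psi=(u+(\theta-1)m)/\theta$, so that $\psi\le1$ and $\mathbb E\psi=m$. Then

$$\bar B\le\kappa\,\mathbb E[(u+\psi)o^z]+\mathbb E[(\theta\psi-u)a^z]+\tfrac{1-m}tA\le2\kappa O+(\theta-1)mA+(\theta-1)(1-m)A,$$

which is the claim.

Now let $t=z=2$, so that $\eta_z=5$, $\theta=7/5$ and $\kappa=7$. Put $w=(5m-1)/24>0$. On $[\frac13,1]$ we have $u^2\le(4u-1)/3$. Together with Cauchy–Schwarz and $m\le1$, this gives

$$(\mathbb E[uo])^2\le\tfrac{4m-1}3\,O\le6wO .$$

For $\xi=o'+a'$, it follows that $2\xi\,\mathbb E[uo]\le w\xi^2+6O$. Hence

$$\mathbb E[u(o+\xi)^2]\le\mathbb E[uo^2]+6O+(m+w)\xi^2 .$$

Take $\psi=(5u+m)/6+w$, so that $\mathbb E\psi=m+w$, and let

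$$e=\tfrac25-\tfrac{1-m}2+u-\psi=\frac{20u+15m-7}{120}>0 .$$

As in (3),

$$\bar B-\tfrac25A\le6O+\mathbb E\big[(\psi+u)o^2+2\psi oa-ea^2\big]\le6O+\mathbb E\big[(\psi^2/e+\psi+u)\,o^2\big].$$

The last coefficient is convex in $(u,m)$. At the corners $(1,1)$, $(1,\frac13)$, $(\frac13,1)$ and $(\frac13,\frac13)$, it equals $8$, $\frac{203}{27}$, $4$ and $\frac{85}{21}$. So it is at most $8$, and $\bar B\le\frac25A+14O$. $\square$

**Proof of Theorem 4.** Let $C$ be $t$-stable, and put $g_h=\max\{0,A_h-O_h\}$. Taking $q_h=c_h^*$ shows that every test has $v\le0$. In the cases covered by Lemma 6, Lemma 3 then gives $(2-\theta)\Delta\le(2\kappa+1)Opt$. By the definition of $\eta_z$,

$$(2-\theta)\eta_z^z=(\eta_z+2)\kappa+1-\eta_z\kappa=2\kappa+1,$$

so $\Delta\le\eta_z^zOpt$.

For the lower bounds, the function in Lemma 8 satisfies $f(\eta_z)=\eta_z^z$. Letting $x\uparrow\eta_z$ gives $\rho_{t,z}\ge\eta_z^z$ for every $t$. Moreover,

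$$f'(\eta_z)=z\eta_z^{z-1}\big(1-(1+\tfrac1t)(2-\theta)\big),$$

which is negative when $t+1<1/(\theta-1)$. In that case $f(x)>\eta_z^z$ for $x$ slightly below $\eta_z$. Finally, $f(4)=26$ for $z=2$ and $t=1$. $\square$

## B Missing Proofs in Section 4

To verify stability, it suffices to consider exchanges in which no opened point shares a location with a center $c\in C$. If $c$ is closed, we cancel it against that point. Otherwise we drop the point and keep one of the closed centers. Neither change increases the resulting cost.

In both constructions, we find a number $\lambda$ such that the cost of each part of the instance changes by at least

$$\lambda\cdot(\text{number of centers closed in the part}-\text{number of points opened in the part}). \tag{5}$$

Summing (5) over the parts proves stability.

**Proof of Lemma 7.** Let $L=\eta+1$. Since $\eta<1+\sqrt5$, there is a rational $q$ with $(\eta^2-2)/(2L)<q<1$. Choose a dimension $D\ge t+1$ such that $r=qD$ is an integer and

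$$2L(2r-t)\ge\lambda:=2D(\eta^2-2)+2. \tag{6}$$

Inequality (6) holds for all sufficiently large $D$.

*The lattice part.* Call a vector of $\mathbb Z^D$ even or odd according to its coordinate sum. A *site* is an even vector $x$ with $\sum_iix_i\bmod D\in\{0,\dots,r-1\}$. The $2D$ neighbors $y\pm e_i$ of an odd vector $y$ take each residue twice, so exactly $2r$ of them are sites.

Let $M$ be a large multiple of $2D$, and let $X$ be the set of sites in $[M]^D$. We can control the residue through $x_1$ and then the parity through $x_D$, so $|X|=qM^D/2$. Let $Y$ be the set of odd vectors with a neighbor in $X$. Let $Y^\circ\subseteq Y$ consist of those whose $2r$ neighboring sites all lie in $X$. As $M\to\infty$, both $|Y|$ and $|Y^\circ|$ are $(\frac12+o(1))M^D$.

For each $x\in X$, create a *cluster* of $2D$ data points $Lx\pm e_i$. For each $y\in Y$, put a center of $C$ at $Ly$. At that location, put one data point if $y\in Y^\circ$, and $\lceil\lambda\rceil$ data points otherwise.

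*The stars.* Create $J=\lfloor(|Y^\circ|-|X|)/t\rfloor$ stars. A star has a hub $b$, which holds one data point and one center of $C$. It has $t+1$ leaves $b+\sqrt{\lambda/D}\,e_i$, each holding $D$ data points. Place the lattice part and the stars at mutual squared distance at least $2\lambda$, which exceeds $L^2+1$. Set $k=|Y|+J$.

*Distances.* Let $p=Lx+e$ be a cluster point, where $e\in\{\pm e_i\}$. Its *own center* $L(x+e)$ is at squared distance $\eta^2$. The other points of its cluster are at squared distance at least $2$. We claim that every other center, and every point of another cluster, is at squared distance at least $L^2+1=\eta^2+2L$.

For a center $Ly$, let $w=y-x\ne e$ and $j=\langle w,e\rangle$. The squared distance is $L^2\|w\|^2-2Lj+1$. We have $\|w\|^2\ge1$ if $j\le0$, $\|w\|^2\ge2$ if $j=1$, and $\|w\|^2\ge j^2$ if $j\ge2$. Since $L\ge4$, each case gives the claim.

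For a point $Lx'+e'$ with $x'\ne x$, the vector $x-x'$ is even and nonzero, and $\|e-e'\|_1\le2$. If $x-x'$ has at least two nonzero coordinates, two of them contribute at least $2(L-1)^2$ together. Otherwise its only nonzero coordinate contributes at least $(2L-2)^2$. Both bounds are at least $2\eta^2$, and $2\eta^2\ge L^2+1$ because $\eta\ge3$.

*Stability of the lattice part.* Suppose that $j\le t$ cluster points are opened, and call their clusters *touched*. A point of a touched cluster saves at most $\eta^2-2$, and an opened point saves $2$ more. No other point saves anything. So the total saving is at most $j\lambda$.

A closed center in $Y^\circ$ is the own center of at least $2r-t$ points in untouched clusters. Each of them pays at least $2L$ more, for a total of at least $\lambda$ by (6). A closed center in $Y\setminus Y^\circ$ leaves $\lceil\lambda\rceil$ points that each pay at least $1$ more. This proves (5).

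*Stability of a star.* Each leaf currently costs $\lambda$, and only opened leaves save. If the hub is closed, some leaf is not opened, since there are $t+1$ leaves. The cost of that leaf rises to at least $2\lambda$. This proves (5), so $C$ is $t$-stable.

*The ratio.* We have $\Delta(P,C)=2D\eta^2|X|+(t+1)\lambda J$. Compare this with the solution that opens $Lx$ for $x\in X$, $Ly$ for $y\in Y\setminus Y^\circ$, and all leaves. By the choice of $J$, it uses at most $k$ centers. Hence

$$Opt\le2D|X|+L^2|Y^\circ|+J\lambda/D .$$

Let $M\to\infty$, so that $|Y^\circ|/|X|\to1/q$ and $J/|X|\to(1/q-1)/t$. Then let $D\to\infty$. We obtain

$$\rho_t\ge\eta^2+\Big(1+\frac1t\Big)(\eta^2-2)\Big(\frac1q-1\Big).$$

Letting $q\downarrow(\eta^2-2)/(2\eta+2)$ completes the proof. $\square$

**Proof of Lemma 8.** Let $q=(x^z-1)/((x+2)^z-x^z)$. Since $1<x<\eta_z$, we have $0<q<1$. For large $M$, put $N=\lceil qM\rceil+t<M$ and $\lambda=M(x^z-1)$.

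The main part has candidates $b_1,\dots,b_N$ and $c_1,\dots,c_M$. For each $(i,j)$, it has a data point $p_{ij}$, joined to $b_i$ by an edge of length $1$ and to $c_j$ by an edge of length $x$. The points $p_{ij}$ are not candidates.

Add $J=\lfloor(M-N)/t\rfloor$ stars. Each has a candidate hub, joined by edges of length $\lambda^{1/z}$ to $t+1$ leaves that are both data points and candidates. Use shortest-path distances, with the parts far apart. Let $C$ consist of all $c_j$ and all hubs, so $k=M+J$.

Every candidate other than $b_i$ and $c_j$ is at distance at least $x+2$ from $p_{ij}$. Each opened $b_i$ therefore saves exactly $\lambda$. Each closed $c_j$ adds at least $(N-t)((x+2)^z-x^z)\ge\lambda$ on the points $p_{ij}$ whose $b_i$ is not opened. So (5) holds in the main part. It holds in each star as in the previous proof, and $C$ is $t$-stable.

The cost of $C$ is $NMx^z+(t+1)J\lambda$. Opening all $b_i$ and all leaves uses at most $k$ centers and costs $NM$. As $M\to\infty$, the ratio of these costs tends to $x^z+(1+\frac1t)(\frac1q-1)(x^z-1)=f(x)$. $\square$
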